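# THE SHARP HÖLDER EXPONENT FOR A PREDICTOR-CORRECTOR ALGORITHM WITH CONNECTED-VALUED MAPPINGS IN DIMENSION AT LEAST THREE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhao, Xia, Liu and Kang stated that their predictor-corrector algorithm for generalized nonlinear mixed quasivariational inequalities in $\mathbb R^d$ converges when the data are continuous and partially relaxed strongly monotone. We show that the statement fails for the selections from the set-valued mappings. For $d\ge3$, connected values and strictly monotone data, we find the exact regularity of the outer operator $N$ that restores it. If $N$ has local modulus of continuity $o(s^{1-1/d})$, then the set-valued mappings are single-valued and the algorithm converges. At the exponent $1-1/d$ itself, we construct a strongly monotone problem in which every admissible sequence of selections, from every starting point other than the solution, accumulates on a whole circle.

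**AMS Subject Classification:** 47J20, 49J40, 54C60, 28A80

**Key Words:** mixed quasivariational inequality, predictor-corrector method, Nadler selection, critical Hölder exponent, open mapping with connected fibres

## 1. Introduction

An algorithm for a set-valued variational inequality has to approximate a point $x$ together with elements $u\in T(x)$ and $v\in A(x)$. These elements are usually updated by the rule of Nadler [10], which limits each step by a Hausdorff distance. Following Ding [4], Zhao, Xia, Liu and Kang [14] combined this rule with the auxiliary principle. They asserted convergence of all three sequences in finite dimension, with no quantitative continuity assumption. Monotonicity hypotheses of this kind are known to make the composite $N(T(\cdot),w)$ single-valued, see Liu and Li [8]. This only places $T(x)$ in a fibre of $N(\cdot,w)$, and the selections may still move inside the fibres.

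We are thus led to ask how regular an open mapping with large connected fibres can be. Such mappings, with no estimate of their regularity, go back to Anderson [1] and Wilson [13]. Johnson, Lindenstrauss, Preiss and Schechtman [6] proved that a uniform quotient mapping of the plane with modulus of continuity $o(\sqrt s)$ is a polynomial composed with a homeomorphism. They also gave an example with moduli of power type that collapses a segment. In higher dimensions, even the existence of a $(1-1/d)$-Hölder mapping of a $(d-1)$-cube onto a $d$-cube is delicate. For $d=3$ this is a problem of Arnold, and Badger and Palmer [2] obtained such mappings from the lattice bijections of Stong [12].

In this paper we construct, for each $d\geq3$, a $(1-1/d)$-Hölder mapping of a subset of $\mathbb R^d$ onto $\mathbb R^d$ which is open and all of whose fibres are nondegenerate continua. It gives a strongly monotone counterexample to [14, Theorem 3.1]. A short volume argument shows that the exponent cannot be raised. Hence, for $d\ge3$, connected values and strictly monotone data, the theorem of [14] holds for locally Hölder $N$ exactly when the exponent exceeds $1-1/d$.

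## 2. Preliminaries

Throughout, $H=\mathbb R^d$ with $d\ge2$, and
$$\ell=d-1,\qquad p=1-1/d .$$
We write $C(H)$ for the nonempty compact subsets of $H$ and $D$ for the Hausdorff distance. A *continuum* is a nonempty compact connected set; it is *nondegenerate* if it has more than one point. The letter $C$ denotes positive constants that may change from line to line.

Given $T,A:H\to C(H)$, $N:H\times H\to H$, $g:H\to H$ and $\varphi:H\times H\to\mathbb R$, the problem of [14] asks for $x\in H$, $u\in T(x)$ and $v\in A(x)$ with
$$\langle N(u,v),g(y)-g(x)\rangle+\varphi(g(y),g(x))-\varphi(g(x),g(x))\ge0,\quad\forall y\in H.\tag{2.1}$$

**Definition 2.1.** In the first argument and with respect to $T$, the mapping $N$ is called

(1) *$g$-partially relaxed strongly monotone* with constant $\alpha>0$ if
$$\langle N(u,w)-N(u',w),g(z)-g(x')\rangle\ge-\alpha\|g(x)-g(z)\|^2;$$

(2) *$g$-strictly monotone* if $\langle N(u,w)-N(u',w),g(x)-g(x')\rangle>0$ whenever $x\ne x'$;

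(3) *$g$-strongly monotone* if the last inner product is at least a fixed positive multiple of $\|g(x)-g(x')\|^2$.

Here $x,x',z,w\in H$, $u\in T(x)$ and $u'\in T(x')$ are arbitrary. The notions for the second argument, with respect to $A$, are analogous.

We use two sets of assumptions. The first is that of [14, Theorem 3.1].

**(A1)** $T$ and $A$ are $D$-continuous; $N,g,\varphi$ are continuous; $g$ is bijective; and $\varphi$ is skew-symmetric, that is, $\varphi(x,x)-\varphi(x,y)-\varphi(y,x)+\varphi(y,y)\ge0$. The mapping $N$ is $g$-partially relaxed strongly monotone in its two arguments with constants $\alpha$ and $\gamma$. Problem (2.1) has a solution, and $0<\mu,\beta,\rho<1/(2(\alpha+\gamma))$.

**(A2)** $T$ and $A$ have connected values, and $N$ is $g$-strictly monotone in both arguments.

Besides invariance of domain, we need the following known facts. In the first two, $K\subset\mathbb R^2$ is the attractor of finitely many contracting similarities $f_j$.

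**(F1)** (Hata [5]) $K$ is connected if the graph joining $i$ to $j$ whenever $f_i(K)\cap f_j(K)\neq\emptyset$ is connected.

**(F2)** (Remes [11], see also [3]) If $K$ is connected, satisfies the open set condition and has similarity dimension $s$, then it is the image of $[0,1]$ under a $(1/s)$-Hölder mapping.

**(F3)** (McShane [9]) A $p$-Hölder mapping from a subset of $H$ to $H$ has a $p$-Hölder extension to $H$.

## 3. Main Results

For $\kappa>0$, let $R_\kappa(x,u,v)$ be the set of $w\in H$ such that, for all $y\in H$,
$$\langle\kappa N(u,v)+g(w)-g(x),g(y)-g(w)\rangle+\kappa\varphi(g(y),g(w))-\kappa\varphi(g(w),g(w))\ge0.$$

**Algorithm 3.1** ([14]). Starting from $x_0\in H$, $u_0\in T(x_0)$ and $v_0\in A(x_0)$, choose
$$x_n'\in R_\mu(x_n,u_n,v_n),\quad x_n''\in R_\beta(x_n',u_n',v_n'),\quad x_{n+1}\in R_\rho(x_n'',u_n'',v_n''),$$
where
$$\begin{aligned}u_n&\in T(x_n),&\|u_{n+1}-u_n\|&\le D(T(x_{n+1}),T(x_n)),\\ v_n&\in A(x_n),&\|v_{n+1}-v_n\|&\le D(A(x_{n+1}),A(x_n)),\end{aligned}\tag{3.1}$$
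and the primed and doubly primed sequences obey the same rule.

Any such choice is called a *run*. A run *converges* if $(x_n,u_n,v_n)$ tends to a solution of (2.1).

**Remark 3.1.** The last step of the proof in [14] infers convergence of $\{u_n\}$ from $\|u_{n+1}-u_n\|\to0$ and the existence of a convergent subsequence. This inference is not valid.

**Theorem 3.1.** *Assume* (A1) *and* (A2). *Suppose that on each bounded set the modulus of continuity of $N$ is $o(s^{p})$ as $s\to0$. Then $T$ and $A$ are single-valued, and every run converges.*

*Proof.* Put $f=N(\cdot,0)$ and let $u,u'\in T(x)$. In Definition 2.1(1) take $x'=x$ and $g(z)=g(x)-\varepsilon(f(u)-f(u'))$ with $0<\varepsilon<1/\alpha$. This gives $f(u)=f(u')$. Call the common value $B(x)$. The mapping $B$ is continuous, and it is injective by (A2). By invariance of domain it is open.

A bounded part of a hyperplane is covered by $O(s^{-\ell})$ cubes of side $s$, and $f$ sends each cube into a ball of volume $o(s^{pd})=o(s^\ell)$. Hence $f(P)$ has measure zero, where $P$ is the union of the hyperplanes on which one coordinate has a fixed rational value. The set $W=\{x:\operatorname{diam}T(x)>0\}$ is open. For $x\in W$ the continuum $T(x)$ meets $P$. Thus the open set $B(W)$ lies in $f(P)$, and $W=\emptyset$. The same argument applies to $A$.

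For every solution $x$, inequalities (3.15)–(3.17) of [14] give
$$\|g(x_{n+1})-g(x)\|^2\le\|g(x_n)-g(x)\|^2-(1-2\mu(\alpha+\gamma))\|g(x_n')-g(x_n)\|^2.$$
By invariance of domain $g$ is a homeomorphism. So $\{x_n\}$ has a cluster point $\bar x$, and $g(x_n')-g(x_n)\to0$. Passing to the limit in $x_n'\in R_\mu(x_n,T(x_n),A(x_n))$ shows that $\bar x$ is a solution. The displayed inequality with $x=\bar x$ now gives $x_n\to\bar x$, and $u_n,v_n$ converge by continuity. □

We show next that $o(s^p)$ cannot be replaced by $O(s^p)$. **From now on $d\ge3$.** The values of $T$ will run through a system of tubes. Lemmas 3.1 and 3.2 arrange a $d$-parameter family of values in the $\ell$-dimensional cross-section of a tube. Lemma 3.3 connects the tubes.

Let $m=2^{d+2}$ and $b=m^\ell$. For an integer $0\le a<b$ put
$$j(a)=\tfrac m2\min\{a,\ b-1-a,\ b/m-1\},$$
$$\Delta_a=\mathbb Z\cap\Big(\big[j(a),\,j(a)+\tfrac m2\big)\cup\big[b-j(a)-\tfrac m2,\,b-j(a)\big)\Big).$$
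Each $\Delta_a$ is a complete residue system modulo $m$. If $b/m-1\le a\le b-b/m$, it consists of the $m$ consecutive integers starting at $(b-m)/2$.

Let $\Delta=\{(a,c):0\le a<b,\ c\in\Delta_a\}$, so that $|\Delta|=m^d=b^{1/p}$. Let $K\subset[0,1]^2$ be the nonempty compact set with $bK=\Delta+K$. With $e_1,\dots,e_d$ the standard basis, define
$$L_i(a,c)=ae_i+m^{i-1}ce_d,\qquad K_i=L_iK\quad(1\le i\le\ell),\qquad\Theta=K_1+\dots+K_\ell .$$
The idea of filling a solid by a sum of X-shaped planar curves comes from [12] and [2]. The long central band of $\Delta$ is introduced here to obtain part (ii) of the next lemma.

An *$i$-cell* of *size* $\varepsilon=b^{-k}$ is a set $\varepsilon(z+K_i)$ with $z\in\mathbb Z^d$. Its *weight* is $\varepsilon^{1/p}$. For every $j$, a cell is a union of subcells indexed by the words in $\Delta^j$, and their weights add up to its own. A cell is *near* a set if their distance is at most a constant, depending only on $d$, times the size of the cell.

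**Lemma 3.1.** (i) *Each $K_i$ is a $p$-Hölder image of $[0,1]$, and $\operatorname{int}\Theta\ne\emptyset$.*

(ii) *Let finitely many cells be given. Each given $i$-cell $F$ can be enlarged to a set $F^+$, by adding finitely many $i$-cells near $F$ of arbitrarily small total weight, so that*
$$F_1+\dots+F_\ell\subset\operatorname{int}(F_1^++\dots+F_\ell^+)$$
*whenever $F_i$ is one of the given $i$-cells for each $i$.*

*Proof.* The set $K$ contains the four corners of the unit square, and the closed unit squares with lower left corners in $\Delta$ have connected union. So $K$ is connected by (F1). The open set condition holds with the open unit square, and (F2) gives the parametrization.

The set $\mathcal D=\sum_iL_i\Delta$ is a complete residue system of $\mathbb Z^d$ modulo $b$. Indeed, the first $\ell$ coordinates determine the $a_i$, and $\sum m^{i-1}c_i$ with $c_i\in\Delta_{a_i}$ runs through all residues modulo $m^\ell$. Since $b\Theta=\mathcal D+\Theta$ and $0\in\Theta$, the closed set $\Theta+\mathbb Z^d$ contains $b^{-k}\mathbb Z^d$ for every $k$. Thus
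$$\Theta+\mathbb Z^d=\mathbb R^d,\qquad\Theta\subset[0,1]^\ell\times[0,2b/m].\tag{3.2}$$

Call $(a,c)\in\Delta$ *good* if $b/m\le a\le b-1-b/m$ and $c$ is not among the two smallest or two largest elements of $\Delta_a$. The other letters are *bad*; their proportion is at most $6/m$. We claim that
$$b^{-1}(\delta+\Theta)\subset\operatorname{int}\Theta\quad\text{if }\delta=\textstyle\sum_iL_i(a_i,c_i)\text{ with all letters good}.\tag{3.3}$$
By (3.2) it suffices to show that this set misses $\Theta+z$ for $z\in\mathbb Z^d\setminus\{0\}$. Suppose that $\delta+\Theta$ meets $bz+\delta'+\Theta$, where $\delta'=\sum L_i(a_i',c_i')\in\mathcal D$. For $i\le\ell$ we get $|a_i-a_i'-bz_i|\le1$. Hence $z_i=0$, and $\Delta_{a_i'}=\Delta_{a_i}$ consists of consecutive integers. So $|c_i-c_i'|\le m-1$ and $|c_\ell-c_\ell'|\le m-3$, which gives
$$b|z_d|\le(b/m-1)+(m-3)b/m+2b/m=b-1.$$
Therefore $z=0$. This proves (3.3) and (i).

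For (ii) we may assume, after subdividing, that the given cells have the same size. Call a word of length $j$ *exceptional* if it has at least $j/\ell$ bad letters. The proportion of such words is at most $2^j(6/m)^{j/\ell}=(3/4)^{j/\ell}$. Let $\mathcal Z$ be the finite set of $z\in\mathbb Z^d$ for which $\Theta+z$ meets $\Theta$. By (3.2), $\Theta\subset\operatorname{int}(\Theta+\mathcal Z)$.

Form $F^+$ by adding the translates by $\varepsilon\mathcal Z$ of all subcells of $F$ with exceptional words of length $j$, where $\varepsilon$ is their size. The added weight tends to zero as $j\to\infty$. A point of $\sum F_i$ lies in a sum of $\ell$ subcells with words of length $j$. If one of the words is exceptional, the added translates cover a neighbourhood of the point. If none is, then at some position all $\ell$ words have good letters, and the point is interior to $\sum F_i$ by (3.3). □

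Let $Y=\mathbb R\times\mathbb S^{d-1}\subset\mathbb R^{d+1}$, with points $y=(\tau,\omega)$.

**Lemma 3.2.** *There is $C_0=C_0(d)\ge1$ with the following property. Let $I\subset\mathbb R^\ell$ be a cube of side $s\le1$, and let $U\subset Y$ be open with $\operatorname{diam}U\le s^p$. Then the dyadic subcubes $J$ of $I$ can be assigned open, possibly empty, sets $U_J$ such that $U_I=U$, each $U_J$ is the union of the sets assigned to the $2^\ell$ children of $J$, and*
$$\|y-y'\|\le C_0\big(\operatorname{side}J+\operatorname{dist}(J,J')\big)^p\tag{3.4}$$
*whenever $y\in U_J$, $y'\in U_{J'}$, and $J,J'$ have equal sides.*

*Proof.* We first describe how to insert cells into a $p$-Hölder curve $\zeta$. Let countably many cells of finite total weight $W$ be near $\zeta(P)$, where $P$ is a parameter interval, and let $\eta>0$. By Lemma 3.1(i), each of these cells, of size $\varepsilon$ say, is covered by a loop based at a point of $\zeta(P)$, with Hölder constant at most $\eta$ and duration $(C\varepsilon/\eta)^{1/p}$. Insert these loops at the corresponding parameters. The length of $P$ grows by at most $C\eta^{-1/p}W$.

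The Hölder constant grows by at most $2\eta$. Indeed, two parameters at distance $t$ that are not in the same loop can be replaced by the base parameters of their loops, if any. This changes each value by at most $\eta t^p$, and the base parameters were at distance at most $t$ before the insertion.

For each $i\le\ell$ we now construct curves $\zeta_i^k$, $k\ge0$. The domain of $\zeta_i^k$ is divided into $2^k$ consecutive closed intervals. Each such interval $P$ carries a finite, possibly empty, union of $i$-cells $F_P\subset\zeta_i^k(P)$. We start with a parametrization of $K_i$ and $F_{[0,1]}=K_i$.

To pass from $k$ to $k+1$, split each $P$ into halves $P',P''$. Consider one cell of $F_P$. Its points have addresses in $\Delta^{\mathbb N}$, which we equip with the uniform product measure. Let $X$ be the closed set of addresses of points lying in $\zeta_i^k(P')$, and let $X_j$ be the union of the cylinders of length $j$ that meet $X$. Give the corresponding subcells to $P'$. Give the remaining subcells with words of length $j$ to $P''$; they already lie in $\zeta_i^k(P'')$.

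The set $X_j\setminus X$ is a disjoint union of cylinders whose parents meet $X$, and its measure tends to zero as $j\to\infty$. The corresponding cells are therefore near $\zeta_i^k(P')$ and have arbitrarily small total weight. Insert them into $P'$. After this has been done for all cells, each half covers the cells given to it.

Next apply Lemma 3.1(ii) to all these cells, for all $i$ at once, and insert the added cells into the respective halves. This defines $\zeta_i^{k+1}$, its intervals and their cells. In both rounds take $\eta=2^{-k}$, and take the weights so small that the total duration added is at most $4^{-k}$. Then the Hölder constants stay bounded, and the intervals of stage $k$ have length at most $5\cdot2^{-k}$.

A dyadic cube $J\subset[0,1]^\ell$ of side $2^{-k}$ corresponds, by position, to an $\ell$-tuple $(P_1,\dots,P_\ell)$ of intervals of stage $k$. Put
$$V_J=\operatorname{int}(F_{P_1}+\dots+F_{P_\ell}).$$
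Then $V_{[0,1]^\ell}=\operatorname{int}\Theta$. By Lemma 3.1(ii), $V_J$ is covered by the sets assigned to the children of $J$. The bounds on the curves give the analogue of (3.4) for the $V_J$.

Finally, local charts of $Y$ and a dilation give an embedding $\psi:U\to\operatorname{int}\Theta$ with $\|y-y'\|\le Cs^p\|\psi(y)-\psi(y')\|$. Identify $I$ with $[0,1]^\ell$ by scaling, and let $U_J$ be the intersection of the sets $\psi^{-1}(V_{J'})$ over all dyadic $J'\supset J$. □

The next proof uses nested cubes joined by tubes, a device familiar from Kaufman [7]. The point here is that a portion of tube is bent only once, when it is created. Afterwards it is only subdivided by Lemma 3.2, so no constant is lost repeatedly.

**Lemma 3.3.** *There is a $D$-continuous mapping $S$ from $Y$ to the continua of $\mathbb R^d$ such that*

(i) *$S(\tau,\omega)\subset[\tau-21,\tau+21]\times[0,1]^\ell$, and its projection on the first axis has length at least $1$;*

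(ii) *$\|y-y'\|\le C\|w-w'\|^p$ whenever $w\in S(y)$, $w'\in S(y')$ and $\|w-w'\|\le1$.*

*Proof.* In this proof $\mathbb R^d$ carries the maximum norm. Let $\lambda\ge2$ be a power of $2$, to be fixed below, and put $s_k=\lambda^{-k}$ and $r_k=s_k^p$.

*Step 1: the graphs.* We construct graphs $G_k$, with multiple edges allowed. Every vertex and edge carries a nonempty open subset of $Y$, its *region*. The region of a vertex has diameter at most $50C_0r_k$ and contains the regions of the incident edges. An edge $e$ also carries a cube $I_e$ of side $s_k$ from a system given by Lemma 3.2, and its region is $U_{I_e}$.

To *join* two vertices of $G_k$, write the intersection of their regions as a union of nonempty open sets of diameter at most $r_k$, their number being bounded in terms of $d$. Create one edge for each set, and apply Lemma 3.2 to that set with $s=s_k$. These edges are called *root edges*.

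The vertices of $G_0$ are the integers $j$, with regions $\{|\tau-2j|<20\}$. Consecutive vertices are joined.

To obtain $G_{k+1}$, replace each edge $e$ by its *children*, one for every dyadic $J\subset I_e$ of side $s_{k+1}$ with $U_J\ne\emptyset$. For a vertex $v$ with region $U$, choose a maximal $r_{k+1}$-separated set $\{y_a\}\subset U$ and put
$$W_a=\{y\in U:\|y-y_a\|<2C_0r_{k+1}\}.$$
These sets cover $U$. By (3.4), the region of each child of an edge at $v$ lies in some $W_a$. Assign the child to one such $a$.

For every $a$ create a chain of vertices with region $W_a$. It consists of a first vertex and of one further vertex for each child edge assigned to $a$, at which that edge ends. Join consecutive vertices of each chain. Join the first vertices of two chains whenever their regions meet. All these vertices are the children of $v$.

Each $W_a$ meets a number of others bounded in terms of $d$. Hence all degrees are at most some $\Lambda=\Lambda(d)$. The number of children of a vertex is at most
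$$C(r_k/r_{k+1})^d+\Lambda\lambda^\ell=(C+\Lambda)\lambda^{d-1},$$
with $C$ independent of $\lambda$. Fix $\lambda$ so large that this many disjoint closed axis-parallel cubes of side $1/\lambda$ fit in $(0,1)^d$.

Let $G_k(y)$ be the subgraph formed by the vertices and edges whose regions contain $y$. It is finite, and $G_k(y)\subset G_k(y')$ for all $y'$ close to $y$.

*Step 2: realization in $\mathbb R^d$.* Mark $\Lambda$ interior points, at the same positions, on each of the two faces of the unit cube orthogonal to the first axis. A vertex of $G_k$ will be represented by an axis-parallel cube of side $s_k$, a *hub* of level $k$. Its *ports* are the axis-parallel $\ell$-cubes of side $\theta s_k$ in these faces, centred at the marked points. The small constant $\theta$ is fixed below.

A *piece* of level $k$ is the image of $[0,1]\times I_e$, for an edge $e$ of $G_k$, under a bi-Lipschitz embedding that is a similarity of ratio $\theta$ on each cross-section. We denote its coordinate in $I_e$ by $t$. Each edge is represented by a *tube* between ports of its two hubs, and different edges use different ports.

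The hubs of level $0$ are $[2j,2j+1]\times[0,1]^\ell$, and the tubes are straight pieces between facing ports. The hubs of the children of a vertex are placed disjointly in the interior of its hub $Q$. The tube of a root edge between them is a single piece inside $Q$. The tube of a child $e'$ of $e$ is the part of the tube of $e$ where $t\in I_{e'}$, prolonged by one new piece inside each end hub of $e$, with $t$ continuous. The new pieces that start from the same port of $Q$ form a *fan*.

To place the new pieces, scale $Q$ to side $1$. Let $o$ be the centre of a port and $\nu$ the inner normal. The port is divided into $\lambda^\ell$ subports with centres $o+\theta\xi_J$, where $\xi_J\perp\nu$ does not depend on $\theta$. Draw one smooth arc for each required piece. The arc for subport $J$ begins with the segment $o+z(\nu+\xi_J)$, $0\le z\le z_0$, with $z_0$ small. Arcs reach the centres of the ports of the child hubs along normal segments, and apart from their ends they avoid these hubs and $\partial Q$. Since $d\ge3$, they can be chosen disjoint except for the common initial points $o$.

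For small $\theta$ these arcs thicken to pieces. The initial part of a fan piece consists of the translates of its subport by $z(\nu+\xi_J)$, $0\le z\le z_0$. Elsewhere we use thin tubular neighbourhoods, letting the offset $\theta\xi_J$ decrease to zero and turning the cross-section to match the final port. The pieces are disjoint except on the ports of $Q$.

The coordinate $t$ is Lipschitz on each whole fan. Only the initial parts need checking. There $z$ is a Lipschitz function, and for fixed $z$ the translations move the subports apart in every coordinate.

Only finitely many combinatorial configurations occur in a hub. Use one drawing for each, with a common $\theta$. Pieces of level $k$ then avoid the interiors of the hubs of level $k$, and there is $c\in(0,1)$ such that the following hold for all $k$. Statements about parents are omitted when $k=0$.

(a) A hub of level $k$ is at distance at least $cs_k$ from the other hubs of level $k$, from the boundary of its parent, and from the pieces of level $k$ not attached to it.

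(b) Distinct pieces of level $k$ are at distance at least $cs_k$ unless they belong to the same fan.

(c) The coordinate $t$ is $(1/c)$-Lipschitz on each piece and on each fan.

(d) If a point of a piece of level $k$ is within $\delta<cs_k$ of the boundary of the surrounding hub of level $k-1$, then the piece belongs to a fan and the point is within $\delta/c$ of the port of that fan.

Let $E_k(y)$ be the union of the hubs and tubes of $G_k(y)$. These sets are compact, and $E_{k+1}(y)\subset E_k(y)$.

*Step 3: the Hölder estimate.* We prove, with $C$ independent of $k$, that
$$w\in E_k(y),\quad w'\in E_k(y'),\quad\delta:=\|w-w'\|<\tfrac12c^2s_k\quad\Longrightarrow\quad\|y-y'\|\le Cr_k.\tag{3.5}$$
If one of the points lies in a hub of level $k$, then (a) shows that $y$ and $y'$ both belong to its region, and (3.5) follows.

Otherwise $w,w'$ lie in the tubes of edges $e$ of $G_k(y)$ and $e'$ of $G_k(y')$. So they lie in pieces $P,P'$ created for these edges or their ancestors, with $t(w)\in I_e$ and $t(w')\in I_{e'}$. We may assume that the levels of $P,P'$ are $j\le j'\le k$.

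If $j=j'$, then by (b) the pieces coincide or belong to one fan. Thus $e$ and $e'$ descend from the same root edge, and $\|t(w)-t(w')\|\le\delta/c$ by (c).

If $j<j'$, then $P'$ lies in a hub $Q$ of level $j'-1$ whose interior misses $P$. By (a), $w$ is interior to the parent of $Q$, if there is one. Hence $j=j'-1$. By (d), $P'$ belongs to a fan whose port contains a point $w''$ with $\|w'-w''\|\le\delta/c$. This point also lies in the piece of level $j$ attached to that port, and $\|w-w''\|\le2\delta/c<cs_j$. Apply the previous case to $w,w''$, and (c) to $w'',w'$. Again $e$ and $e'$ descend from the same root edge, and $\|t(w)-t(w')\|\le3\delta/c^2$.

In both cases $\operatorname{dist}(I_e,I_{e'})\le Cs_k$, and (3.4) gives (3.5).

*Step 4: continuous families of continua in the graphs.* Regard $G_k$ as a metric graph with edges of length $1$. For $\xi\in G_k$, let $Z_k(\xi)$ be the corresponding hub if $\xi$ is a vertex, and the corresponding cross-section of a tube otherwise. As $\theta$ is small, $\operatorname{diam}Z_k(\xi)\le s_k$. For a continuum $\Gamma\subset G_k$, the union $Z_k(\Gamma)$ is a continuum. Up to translation there are only finitely many tubes of level $k$. Hence there is $\varepsilon_k\in(0,1/4)$ such that
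$$D(\Gamma,\Gamma')\le\varepsilon_k\quad\Longrightarrow\quad D(Z_k(\Gamma),Z_k(\Gamma'))\le2s_k.\tag{3.6}$$

Let $\pi:G_{k+1}\to G_k$ collapse everything inside a hub of level $k$ to its vertex, and map the rest of each child edge onto its parent edge. Then $\pi$ is continuous and $Z_{k+1}(\xi)\subset Z_k(\pi\xi)$.

If $\Gamma\subset G_k(y)$ is a continuum containing a vertex, put
$$\mathcal L_y\Gamma=\pi^{-1}(\Gamma)\cap G_{k+1}(y).$$
This is a continuum containing a vertex, and $\pi(\mathcal L_y\Gamma)=\Gamma$. Indeed, its part over a vertex of $\Gamma$ is nonempty and connected, by the joins made in Step 1. Every edge of $G_k(y)$ has a child in $G_{k+1}(y)$, by Lemma 3.2. Finally, every component of the intersection of $\Gamma$ with a closed edge contains an end of that edge, so each of its copies is attached to the part over a vertex.

We now define $D$-continuous families of continua $S_k(y)\subset G_k(y)$ by induction. Call a continuum $\Gamma$ *admissible at $y$* if $\Gamma\subset G_k(y)$ and

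- for $k=0$, it contains at least ten vertices;
- for $k\ge1$, it contains a vertex and $D(\pi\Gamma,S_{k-1}(y))<\varepsilon_{k-1}$.

For fixed $\Gamma$ this is an open condition on $y$. We shall choose $S_k(y)$ admissible at $y$.

There are continua $\Gamma_y,\Gamma_y^*$ and neighbourhoods $O_y$ of $y$ such that
$$\Gamma_y^*\text{ is admissible at }y,\qquad\Gamma_y\subset\Gamma_{y'}^*\quad\text{for }y'\in O_y.\tag{3.7}$$
For $k=0$ take $\Gamma_y=\Gamma_y^*=G_0(y)$. For $k\ge1$ take $\Gamma_y=\mathcal L_yS_{k-1}(y)$ and $\Gamma_y^*=\mathcal L_yB_y$, where $B_y$ consists of the points of $G_{k-1}(y)$ at distance at most $\varepsilon_{k-1}/2$ from $S_{k-1}(y)$. The set $B_y$ is connected, since a geodesic of length less than $1$ between points of a subgraph stays in that subgraph. The inclusion in (3.7) follows from the continuity of $S_{k-1}$ and the last sentence of Step 1.

Choose continuous functions $\psi_a:Y\to[0,1]$ with $\max_a\psi_a\equiv1$, whose supports are compact, form a locally finite family, and satisfy $\operatorname{supp}\psi_a\subset O_{y_a}$ for suitable points $y_a$. Fix $o_a\in\Gamma_{y_a}$.

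For each ordered pair $(a,a')$, including $a=a'$, (3.7) gives finitely many open sets covering $\operatorname{supp}\psi_a\cap\operatorname{supp}\psi_{a'}$, on each of which a single continuum containing $\Gamma_{y_a}\cup\Gamma_{y_{a'}}$ is admissible. Parametrize these continua by paths $\zeta_{aa'j}$ on $[0,1]$ starting at $o_a$. Choose continuous $\chi_{aa'j}:Y\to[0,1]$, supported in the respective open sets, with $\max_j\chi_{aa'j}=1$ on the intersection of the two supports. Define
$$S_k(y)=\bigcup_{a:\,\psi_a(y)\ge1/2}\ \bigcup_{a',j}\zeta_{aa'j}\Big(\big[0,\ (2\psi_a(y)-1)\min\{1,2\psi_{a'}(y)\}\,\chi_{aa'j}(y)\big]\Big).$$

Take $a$ with $\psi_a(y)=1$. For every $a'$ with $\psi_{a'}(y)\ge1/2$, the union contains a whole admissible continuum through $o_a$ and $o_{a'}$. So $S_k(y)$ is connected. It contains one admissible continuum and lies in a finite union of admissible continua, so it is admissible.

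Near a given $y$, the terms with $\psi_{a'}(y)>1/2$ as first index vary continuously, and those with $\psi_{a'}(y)<1/2$ are absent. Those with $\psi_{a'}(y)=1/2$ are absent or shrink to $o_{a'}$, which lies in a term of the first kind. Hence $S_k$ is $D$-continuous.

*Step 5: the limit.* Admissibility and (3.6) give
$$D\big(Z_{k+1}(S_{k+1}(y)),Z_k(S_k(y))\big)\le3s_k.$$
So $Z_k(S_k(y))$ converges to a continuum $S(y)\subset\bigcap_kE_k(y)$, and is within $6s_k$ of it. For every $k$ it follows that $\limsup_{y'\to y}D(S(y'),S(y))\le14s_k$. Thus $S$ is $D$-continuous.

The inclusion in (i) holds for $E_0(y)$. The projection of $Z_0(S_0(y))$ has length at least $19$, so that of $S(y)$ has length at least $7$. If $\|w-w'\|<c^2/2$, then (ii) follows from (3.5) with the largest permissible $k$, or with $k\to\infty$ when $w=w'$. Otherwise (ii) follows from (i). □

**Theorem 3.2.** *Let $d\ge3$. There are a $D$-continuous mapping $T:H\to C(H)$, whose values are nondegenerate continua, and a mapping $f:H\to H$ such that*
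$$\|f(u)-f(u')\|\le C\|u-u'\|^{1-1/d}\quad(u,u'\in H),\qquad f(u)=x\quad(u\in T(x)),$$
*and the following holds. Let $A=T$, let $g$ be the identity, and put*
$$N(u,v)=\tfrac12\big(f(u)+f(v)\big),\qquad\varphi=0,\qquad\alpha=\gamma=\tfrac14.$$
*Then* (A1) *and* (A2) *hold for all $\mu,\beta,\rho\in(0,1)$, and $N$ is $g$-strongly monotone in both arguments. Runs exist from all initial data. In every run with $x_0\ne0$, the sequence $\{x_n\}$ tends to $0$ geometrically, while each of $\{u_n\}$ and $\{v_n\}$ has a whole circle as its set of cluster points.*

*Proof.* We wind the set $\mathbb R\times[0,1]^\ell$ around a circle. Write $H=\mathbb C\times\mathbb R^{d-2}$, let $\Sigma$ be the unit circle of $\mathbb C\times\{0\}$, and for $w=(\sigma,\xi)\in\mathbb R\times[0,1]^\ell$ put
$$\Psi(w)=\big((1+e^{\sigma+\xi_1/2})e^{2\pi i\sigma},\ e^\sigma\xi_2,\dots,e^\sigma\xi_\ell\big).$$
Then $e^\sigma\le\operatorname{dist}(\Psi(w),\Sigma)\le Ce^\sigma$, and
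$$\min\{1,\|w-w'\|\}\le Ce^{-\sigma}\|\Psi(w)-\Psi(w')\|.\tag{3.8}$$
To check (3.8), suppose that $\|\Psi(w)-\Psi(w')\|=\eta e^\sigma$ with $\eta$ small. Comparing moduli in $\mathbb C$ gives $|\sigma+\xi_1/2-\sigma'-\xi_1'/2|\le C\eta$, and so $|\sigma-\sigma'|\le1/2+C\eta$. Comparing arguments gives $\operatorname{dist}(\sigma-\sigma',\mathbb Z)\le C\eta$. Hence $|\sigma-\sigma'|\le C\eta$, and then $\|\xi-\xi'\|\le C\eta$.

Define
$$T_1(e^\tau\omega)=\Psi(S(\tau,\omega)),\qquad T_1(0)=\Sigma .$$
By Lemma 3.3(i), the values are nondegenerate continua and $D(T_1(z),\Sigma)\le C\|z\|$. So $T_1$ is $D$-continuous on $H$. We claim that
$$\|z-z'\|\le C\|z\|^{1-p}\|u-u'\|^p\quad\text{for }u\in T_1(z),\ u'\in T_1(z'),\ \|z'\|\le\|z\|.\tag{3.9}$$
This is clear if $\|u-u'\|\ge c_1\|z\|$, where $c_1>0$ is a small constant. Otherwise $z'\ne0$, because $\operatorname{dist}(u,\Sigma)\ge e^{-21}\|z\|$. Let $y,y'\in Y$ correspond to $z,z'$. Then (3.8) and Lemma 3.3 give $\|y-y'\|\le C(\|u-u'\|/\|z\|)^p$. Since $\|z-z'\|\le2\|z\|\,\|y-y'\|$, (3.9) follows.

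Next we change the radial scale. By uniform continuity on compact annuli, choose $1=t_0>t_1>\dots\to0$ with
$$D(T_1(t\omega),T_1(t'\omega))\le t_{j+1}^2\quad\text{for }t,t'\in[t_{j+1},t_j],\ \|\omega\|=1.\tag{3.10}$$
Choose $a_j>0$ with $a_j\le t_j-t_{j+1}$ and $a_{j+1}\le a_j/(j+2)$. Let $\chi(0)=0$ and $\chi(t_j)=a_j$, let $\chi$ be affine on each $[t_{j+1},t_j]$, and put $\chi(t)=a_0t^p$ for $t\ge1$. The function $\chi$ is strictly increasing and is Lipschitz on $[0,1]$. Hence $h(t\omega)=\chi(t)\omega$ is a homeomorphism of $H$ with
$$\|h(z)-h(z')\|\le C(1+\|z\|)^{p-1}\|z-z'\|\quad\text{for }\|z'\|\le\|z\|.$$
Put $T=T_1\circ h^{-1}$. By (3.9), $\|x-x'\|\le C\|u-u'\|^p$ whenever $u\in T(x)$ and $u'\in T(x')$. So the rule $f(u)=x$ for $u\in T(x)$ defines a $p$-Hölder mapping, which we extend to $H$ by (F3).

For $u\in T(x)$ and $u'\in T(x')$ we have $N(u,w)-N(u',w)=(x-x')/2$, and likewise in the second argument. This gives strong monotonicity. It also gives Definition 2.1(1), because
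$$\tfrac12\langle x-x',z-x'\rangle\ge-\tfrac18\|x-z\|^2.$$
The solutions of (2.1) are the triples $(0,u,v)$ with $u,v\in\Sigma$. Thus (A1) and (A2) hold.

Whatever the selections, each auxiliary problem has the unique solution $(1-\kappa)x$. Hence
$$x_n=q^nx_0,\qquad q=(1-\mu)(1-\beta)(1-\rho)\in(0,1).$$
Nearest points satisfy (3.1), so runs exist.

Consider any run with $x_0\ne0$. The points $z_n=h^{-1}(x_n)$ tend to $0$ along a ray. Since $a_{j+1}/a_j\to0$, for large $n$ the numbers $\|z_n\|$ and $\|z_{n+1}\|$ lie in the same interval $[t_{j+1},t_j]$ or in adjacent ones. By (3.1) and (3.10),
$$\|u_{n+1}-u_n\|\le2\|z_n\|^2.$$
Write $u_n=\Psi(w_n)$, and let $\sigma_n$ be the first coordinate of $w_n$. Then $|\sigma_n-\log\|z_n\||\le21$, so $\sigma_n\to-\infty$, and (3.8) gives $\sigma_{n+1}-\sigma_n\to0$. Therefore $e^{2\pi i\sigma_n}$ accumulates at every point of the unit circle. The cluster set of $\{u_n\}$ is exactly $\Sigma$, and the same holds for $\{v_n\}$. □

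Theorems 3.1 and 3.2 together give the exact threshold.

**Corollary 3.1.** *Let $d\ge3$ and $0<\vartheta\le1$. Every run of Algorithm 3.1 converges, for all data in $\mathbb R^d$ that satisfy* (A1) *and* (A2) *and have locally $\vartheta$-Hölder $N$, if and only if $\vartheta>1-1/d$.*

**Remark 3.2.** Theorem 3.2 disproves the assertion of [14, Theorem 3.1] about $\{u_n\}$ and $\{v_n\}$. No way of choosing selections within (3.1) repairs it. The same proof applies if the right sides of (3.1) are multiplied by bounded factors, such as $1+1/(n+1)$.

**Remark 3.3.** Strict monotonicity cannot be dropped from Theorem 3.1 when $d\ge3$. Keep $T=A$ and $g$ as above, and take $N=0$ and $\varphi(y,x)=\|y\|^2/2$. Then $x_n=q^nx_0$ with $q^{-1}=(1+\mu)(1+\beta)(1+\rho)$, and for $x_0\neq0$ the selections diverge as before.

**Remark 3.4.** The restriction of $f$ to $\bigcup_xT(x)$ is an open mapping onto $\mathbb R^d$ whose fibres are nondegenerate continua. Each fibre meets a rational coordinate hyperplane, so by Baire's theorem $f$ maps some $(d-1)$-cube onto a set with nonempty interior. Thus the example recovers the critical Hölder surjections of [2], and adds openness and connected fibres at the same exponent. The assumption $d\ge3$ is needed to draw disjoint arcs in Lemma 3.3, and we make no claim of sharpness in the plane.
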